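# A Short Proof of the $\mathcal O(m\log n)$ Bound for Finding Fourier Coefficients of Bounded Pseudo-Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued function on $\{0,1\}^n$ is $k$-bounded if it is a sum of functions of at most $k$ bits each. Choi, Jung, and Kim proved that, for constant $k$, the $m\ge1$ non-zero Fourier coefficients of such a function can be found with probability $1-\mathcal O(1/n)$ from $\mathcal O(m\log n)$ exact, adaptively chosen evaluations. We give a short, self-contained proof. The algorithm locates a variable $x_i$ on which the function depends, writes the function as $g_0+x_ig_1$, and recurses on $g_0$ and $g_1$. Each split erases at least one occurrence of a variable from the polynomial, so there are only $\mathcal O(m)$ splits. As in the original proof, $m$ need not be known, the coefficients are arbitrary reals, and the running time is $\mathcal O(nm\log n)$ for constant $k$ with unit-cost arithmetic.

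## 1 Introduction

A *pseudo-Boolean function* is a map $f:\{0,1\}^n\to\mathbb R$. It is *$k$-bounded* if it is a sum of functions that each involve at most $k$ input bits. Such functions model fitness in population biology and serve as benchmarks in evolutionary computation. Their Fourier coefficients record which bits interact. Given an oracle that returns the exact value of $f$ at any string, we want to find these coefficients with few evaluations.

For constant $k$ and $m$ non-zero coefficients, Choi, Jung, and Kim [CJK08] showed that $\mathcal O(m\log n)$ evaluations suffice, improving on the algorithm of Heckendorn and Wright [HW04]. Their proof simulates an error-prone oracle for a hypergraph associated with $f$. It then recovers the hypergraph by a randomized search, which is analyzed with a large deviation bound. We reprove their main theorem in the following form.

**Theorem 1.** *Let $n\ge2$ and $k\ge1$, and let $f$ be a $k$-bounded function on $\{0,1\}^n$ with $m\ge1$ non-zero Fourier coefficients. An adaptive randomized algorithm, given only $n$, $k$, and the oracle for $f$, finds the Fourier coefficients of $f$ with probability at least $1-3/n$. Every run uses $\mathcal O(8^kk^2\,m\log n)$ evaluations, which is $\mathcal O(m\log n)$ for constant $k$.*

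For the zero function, the same holds with $m$ replaced by $1$ in the bound.

Several later papers give better query bounds by more involved arguments or under extra assumptions. For constant $k$ and a given $m$, Bshouty and Mazzawi [BM10] proved that $\mathcal O(m\log n/\log m)$ non-adaptive queries suffice, without an efficient reconstruction algorithm. Choi [Cho13] attained this bound in polynomial time for weighted graphs, which correspond to $k=2$. Amrollahi et al. [AZKK19] obtained $\mathcal O(km\log n)$ evaluations by hashing the frequencies. Erginbas et al. [EKPR26] learn a polynomial of degree $k$ with $s$ monomials from $\mathcal O(sk\log n)$ evaluations, under a non-cancellation assumption on its coefficients.

The closest earlier argument, and the simplest we know, is Bshouty's algorithm for sparse low-degree polynomials over $\mathrm{GF}(2)$ ([Bsh19]; see the procedure FindMonomial in [Bsh22]). It isolates one monomial by a sequence of random restrictions, removes that monomial from the target, and starts again. Its analysis in [Bsh22] has two probabilistic parts. One is a zero test. The other is a convergence proof for the sequence of restrictions, using a potential function and Markov's inequality. Our proof keeps the zero test, needs no convergence argument, and never subtracts a partial answer from the target.

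Instead, we use the identity $g=g_0+x_ig_1$ and count occurrences of variables. For example,

$$x_1x_2-x_1x_3+4x_3=4x_3+x_1(x_2-x_3).$$

The left side has five occurrences, whereas the two pieces $4x_3$ and $x_2-x_3$ have three between them. The count drops whenever we split at a variable that actually occurs. Such a variable can be found by ordinary binary search, and both pieces can be evaluated through the oracle.

The ingredients are classical. Variable-by-variable recursion is standard in sparse interpolation and sparse transforms [RB91, KM93, WAS+21], where passing through all the variables costs a factor of $n$. Binary search for a relevant variable goes back at least to Blum, Hellerstein, and Littlestone [BHL95]. Lemma 2 below is the familiar Reed–Muller distance bound; see [NS94] for real polynomials. The iterated differences that arise in our recursion are, up to sign and restriction, the linkage tests of [HW04]. Our contribution is the observation that these tools and the count of occurrences already give Theorem 1. We prove everything that we use.

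Section 2 fixes notation, and Section 3 shows how to find a variable on which a function depends. Section 4 presents the algorithm and proves Theorem 1. Section 5 comments on complexity, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Polynomials and the Fourier Transform

Let $[n]=\{1,\dots,n\}$. Every pseudo-Boolean function has a unique expansion of each of the forms

$$f=\sum_{S\subseteq[n]}c_S\prod_{i\in S}x_i=\sum_{H\subseteq[n]}\widehat f(H)\,\psi_H,\qquad\text{where }\psi_H=\prod_{i\in H}(1-2x_i).$$

The numbers $\widehat f(H)$ are the *Fourier coefficients*. Substituting $x_i=(1-\psi_{\{i\}})/2$ turns the first expansion into the second, so it is enough to find the first. We identify a function with this multilinear polynomial. All constants, including zero, have degree $0$.

The *length* $\|f\|=\sum_{S:\,c_S\ne0}|S|$ is the number of occurrences of variables in $f$. For $f$ as in Theorem 1,

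$$\deg f\le k,\qquad \|f\|\le k2^km,\qquad \|f\|\le n^k. \tag{1}$$

Indeed, expanding each summand of $f$ in its own variables shows that $\widehat f(H)=0$ for $|H|>k$. So each of the $m$ functions $\psi_H$ that appear has at most $2^k$ monomials, all of degree at most $k$. This gives the first two bounds. The third holds because every pair $(i,S)$ with $i\in S$ and $|S|\le k$ equals $(j_1,\{j_1,\dots,j_k\})$ for some $j_1,\dots,j_k\in[n]$.

### 2.2 Splitting at a Variable

Suppose that $g$ depends on $x_i$. To *split $g$ at $x_i$* is to write

$$g=g_0+x_ig_1,\qquad\text{where } g_0=g|_{x_i=0}\ \text{ and }\ g_1=g|_{x_i=1}-g|_{x_i=0}.$$

We regard $g_0$ and $g_1$ as functions on $\{0,1\}^n$ that ignore $x_i$. A value of $g_0$ is computed from one value of $g$, and a value of $g_1$ from two.

The terms of $g_0$ are the terms of $g$ that do not contain $x_i$. The terms of $g_1$ are the remaining terms, of which there is at least one, with $x_i$ erased. Hence

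$$g_1\not\equiv0,\qquad \deg g_0\le\deg g,\qquad \deg g_1<\deg g,\qquad \|g_0\|+\|g_1\|\le\|g\|-1. \tag{2}$$

## 3 Dependency Test

The following two standard lemmas detect that a function is not constant and locate a variable on which it depends.

**Lemma 2.** *If $g\not\equiv0$ has degree at most $d$, then $\Pr[g(x)\ne0]\ge2^{-d}$ for a uniformly random $x\in\{0,1\}^n$.*

**Proof:** We use induction on $d$. The claim is clear for constant $g$. Otherwise, split $g$ at a variable $x_i$ on which it depends. By (2) and induction, $g_1(x)\ne0$ with probability at least $2^{-(d-1)}$. This event is determined by the bits other than $x_i$. When it occurs, the two choices of $x_i$ give different values of $g$, at least one of which is non-zero. ■

**Lemma 3.** *Given $g(0^n)$ and a string $a$ with $g(a)\ne g(0^n)$, one can deterministically find a variable on which $g$ depends from at most $\lceil\log_2n\rceil$ further values of $g$.*

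**Proof:** Put $a^{(j)}=(a_1,\dots,a_j,0,\dots,0)$. Starting with $[\ell,r]=[0,n]$, bisect the interval while maintaining $g(a^{(\ell)})=g(0^n)\ne g(a^{(r)})$. When $r=\ell+1$, the two strings differ only in position $r$, so $g$ depends on $x_r$. ■

## 4 Finding Polynomials by Splitting

### 4.1 The Algorithm

Let $T=\lceil2^k(k+1)\ln n\rceil$. The algorithm runs EXPAND($f$), shown in Figure 1, and rewrites the resulting polynomial in the Fourier basis.

> EXPAND($g$)
>
> 1. Evaluate $g$ at $0^n$ and at $T$ fresh, independent, uniformly random strings. If all the values are equal, return the constant $g(0^n)$.
> 2. Otherwise, use Lemma 3 to find a variable $x_i$ on which $g$ depends.
> 3. Split $g$ at $x_i$ and return EXPAND($g_0$) $+\;x_i\cdot{}$EXPAND($g_1$).

*Figure 1: The recursive procedure. Functions are passed as oracles, and values of $g_0$ and $g_1$ are computed on demand from values of $g$.*

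### 4.2 Algorithm Analysis

Let $f$ be as in Theorem 1. Step 2 never makes a mistake, so (2) holds at every split of every run. In particular, every argument of EXPAND has degree at most $k$.

**Lemma 4.** *Every run of* EXPAND($f$) *consists of at most $2\|f\|+1$ calls and uses $\mathcal O(8^kk^2\,m\log n)$ evaluations of $f$.*

**Proof:** We show by induction on $\|g\|$ that EXPAND($g$) consists of at most $2\|g\|+1$ calls, counting itself. If it returns in Step 1, there is one call. Otherwise, by (2), the number of calls is at most

$$1+(2\|g_0\|+1)+(2\|g_1\|+1)\le2\|g\|+1.$$

Steps 1 and 2 of a call use at most $1+T+\lceil\log_2n\rceil$ values of its argument. Passing from $g$ to $g_0$ leaves the cost of a value unchanged. Passing to $g_1$ doubles the cost but lowers the degree, so it happens at most $k$ times along any branch of the recursion. Each value therefore costs at most $2^k$ evaluations of $f$. By (1), the total is at most

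$$(2k2^km+1)\cdot(1+T+\lceil\log_2n\rceil)\cdot2^k=\mathcal O(8^kk^2\,m\log n).\qquad■$$

**Lemma 5.** EXPAND($f$) *returns the polynomial $f$ with probability at least $1-3/n$.*

**Proof:** Say that a call *errs* if it returns in Step 1 although its argument is not constant. If no call errs, the identity $g=g_0+x_ig_1$ shows inductively that every call returns the polynomial of its argument.

Condition on the history of the run up to the start of its $j$th call, if there is one. This fixes the argument $g$. If $g$ is constant, the call cannot err. Otherwise, Lemma 2 applied to $g-g(0^n)$ shows that it errs with probability at most $(1-2^{-k})^T\le n^{-k-1}$. By Lemma 4 and (1), there are never more than $2n^k+1$ calls. So the probability that some call errs is at most $(2n^k+1)n^{-k-1}\le3/n$. ■

The change of basis needs no evaluations, so Lemmas 4 and 5 prove Theorem 1.

## 5 Remarks on Query and Time Complexity

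The best bound for general $k$ stated in [CJK08] is $\mathcal O(16^kk^2\,m\log n)$. Thus the shorter proof also saves a factor of $2^k$ over that paper. We have not optimized this dependence, and it is much better in [AZKK19].

For constant $k$, the running time matches the $\mathcal O(nm\log n)$ of [CJK08], counting an arithmetic operation or a comparison as one step. To see this, represent the argument $g$ of a call by two disjoint sets $Z$ and $S$. They contain the indices at which the recursion passed to $g_0$ and to $g_1$, respectively. Then $|S|\le k$ and

$$g(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A),$$

where $x^A$ is obtained from $x$ by setting the bits in $A$ to $1$ and the bits in $Z\cup(S\setminus A)$ to $0$. So each query is prepared in $\mathcal O(n)$ time. The output is the sum of $g(0^n)\prod_{i\in S}x_i$ over the $\mathcal O(m)$ calls that return in Step 1. Each of these terms expands into at most $2^k$ Fourier terms, and like terms are collected by sorting within $\mathcal O(m\log n)$ steps.

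## 6 Conclusion

The main theorem of [CJK08] follows from a three-step recursion whose size is bounded by the length of the target polynomial. Randomness is needed only to decide whether a function is constant. The generalized linkage test and the hypergraph search with an unreliable oracle, which [CJK08] develop on the way to that theorem, are bypassed here and keep their independent interest.
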